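# Shape Priors as Smoothers: Double Descent and Coverage in Shape-Constrained Functional BART

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shape-constrained functional BART (S-FBART) gives each leaf $J$ independent normal spline coefficients, conditioned to describe an increasing or convex curve. The prior has no roughness penalty, so one expects the risk to grow linearly in $J$ once the approximation error is small. We show that the conditioning creates a penalty of its own, and we find the order of the posterior risk as a function of $J$. For a smooth, strictly increasing curve observed $N$ times, the risk peaks at order $N^{-2/3}$ when $J\asymp N^{1/3}$, falls to $N^{-3/4}$ when $J\asymp N^{1/2}$, and then rises again. For convex curves the peak is $N^{-4/5}$ and the second minimum is $N^{-5/6}$. Along the second descent we obtain the exact risk constant and a Bernstein–von Mises theorem. The 95% pointwise intervals are then narrower than the unconstrained ones by a diverging factor, and their coverage tends to 99.4% (increasing) or 97.6% (convex). The proofs use a new dimension-free Gaussian approximation for normal distributions truncated to a cone.

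**MSC2020:** Primary 62G20, 62F15; secondary 62R10.

**Keywords:** BART, Bernstein–von Mises theorem, double descent, shape-constrained inference, truncated normal distribution.

## 1 Introduction

Many functional responses are known in advance to be increasing or convex. A standard Bayesian way to use this knowledge is to expand the curve in B-splines and restrict a normal prior on the coefficients to a cone (Abraham and Khadraoui, 2015). Cao, He and Zhang (2025) built this device into Bayesian additive regression trees (BART; Chipman et al., 2010). In their functional BART (FBART), every leaf carries a spline with $J$ coefficients. In the variant S-FBART, each leaf prior is conditioned on the shape. They prove the same contraction rate for both methods, with $J$ balancing bias and variance. Yet they report much narrower credible intervals for S-FBART, and they leave Bernstein–von Mises results open.

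This suggests a question. The leaf prior starts from independent coefficients and has no roughness penalty. *What does S-FBART do when $J$ is larger than the bias–variance balance allows?*

Existing theory points to overfitting. Prior-mass arguments for series priors bound the squared error by the approximation error plus $J\log N/N$ (Shen and Ghosal, 2015), and the unconstrained posterior does have spread $J/N$. One might hope that the constraint caps the risk at that of shape-constrained least squares, namely $N^{-2/3}$ for increasing curves (Zhang, 2002) and $N^{-4/5}$ for convex curves (Guntuboyina and Sen, 2015). Projection posteriors for monotone regression work at that scale (Chakraborty and Ghosal, 2021a,b). Bernstein–von Mises theorems are available for growing dimension without constraints (Bontemps, 2011) and for fixed dimension with constraints (Brunel, 2026). None of these results describes a conditioned posterior in which a growing number of constraints matter at once.

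We show that such a posterior does polynomially better than the least squares scale. The least squares rate is the height of a peak, and adding basis functions beyond the peak *reduces* the risk. The posterior then behaves like that of a smoothing spline whose penalty is proportional to $KJ$, where $K$ is the number of trees. A boundary effect eventually takes over and the risk rises again. This is a double descent in the sense of Belkin et al. (2019), although the peak lies far below the interpolation threshold. We prove matching upper and lower bounds on every branch. To our knowledge, the second descent and the resulting coverage are new even for ordinary regression with one curve and one tree.

Two lines of earlier work are closest to ours. The first concerns side effects of truncation. Zhou et al. (2024) show that truncated normal priors can move mass away from the boundary of the cone, and D. Chudzicki observed informally that a uniform prior on ordered values is unexpectedly strong (see Gelman, 2013). We identify the strength of this effect in the posterior. The second concerns volumes of polyhedra. Barvinok and Hartigan (2010) and Barvinok and Rudelson (2022) estimate such volumes by placing independent exponential variables at the analytic center, and Botev (2017) uses a related tilting for truncated normal distributions. We borrow this viewpoint, and Barvinok and Rudelson's use of Ball's inequality. We combine them with an explicit moment-map Stein kernel, in the sense of Fathi (2019), to approximate the distribution itself.

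Section 2 describes the model. Section 3 gives the Gaussian approximation, Section 4 the statistical results, and Section 5 a discussion. All proofs are in the Supplementary Materials below.

## 2 Methodology

### 2.1 Notation and model setup

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_a$ for the $\ell_a$ or $L_a[0,1]$ norm, and $\|v\|_A^2=v^\top Av$. The symbols $\lesssim$ and $\asymp$ hide constants, and $\sim$ between sequences means that their ratio tends to one. The distance $\mathcal W_1$ is the 1-Wasserstein distance on $\mathbb R$, and $\mathcal W_A$ is the 2-Wasserstein distance for $\|\cdot\|_A$. The symbols $\mathbb P_0,\mathbb E_0$ refer to the data, while $\mathbb E$ averages over both the data and the posterior.

We observe $n$ curves on a common regular grid:
$$Y_i(t_j)=\Xi_0(t_j;\mathbf x_i)+\epsilon_{ij},\qquad t_j=\frac{j}{m+1},\quad j\le m,$$
with $\mathbf x_i\in[0,1]^p$ and independent standard normal errors. Put $N_n=nm$. For curves let $d^2(f,f')=m^{-1}\sum_j\{f(t_j)-f'(t_j)\}^2$, and for regression maps let $d_n^2(\Xi,\Xi')=n^{-1}\sum_id^2(\Xi(\mathbf x_i),\Xi'(\mathbf x_i))$.

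### 2.2 Review of S-FBART

Let $\phi=(\phi_1,\dots,\phi_J)^\top$ be the B-splines of order $q$ with equally spaced knots, and write $f_\mu=\phi^\top\mu$. Set $r=1$ for increasing curves and $r=2$ for convex curves. There is a $(J-r)\times J$ matrix $D$ such that
$$f_\mu^{(r)}=\sum_{j=1}^{J-r}(D\mu)_j\,\psi_j,$$
where the $\psi_j$ are the B-splines of order $q-r$. Up to positive row factors, $D$ is the constraint matrix in Lemma 3.1 of Cao et al. (2025).

S-FBART writes the regression map as a sum of $K$ trees. Each leaf carries a curve $f_\mu$, and $\mu$ has the law $\mathcal N(0,I_J/K)$ conditioned on $D\mu\ge0$. We take $J$ to be deterministic, as in their algorithm.

### 2.3 The posterior in a leaf

Until Theorem 4.4 we condition on $K$ trees that share a partition. For $K=1$ this is an arbitrary tree. The leaves are then independent a posteriori.

Consider a leaf with $N$ observations $y$. Let $\Phi$ be its $N\times J$ design matrix and $G=\Phi^\top\Phi$. Write $\theta=(\mu_1,\dots,\mu_K)$, $\mu=\sum_k\mu_k$ and $f=f_\mu$. The posterior density is proportional to
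$$e^{-H(\theta)}\prod_k\mathbb I\{D\mu_k\ge0\},\qquad H(\theta)=\tfrac12\|y-\Phi\mu\|^2+\tfrac K2\sum_k\|\mu_k\|^2. \tag{1}$$
Since the grid is common, the posterior depends on $\Xi_0$ only through the average $f_0$ of the true curves in the leaf. We may therefore take $y=f_0(\mathbf t)+\epsilon$.

Define the leaf risk $R=\mathbb E\,d^2(f,f_0)$. If $\bar\Xi_0$ is the map of leaf averages, then
$$\mathbb E\,d_n^2(\Xi,\Xi_0)=d_n^2(\bar\Xi_0,\Xi_0)+\sum_{\ell}\frac{N_\ell}{N_n}R_\ell , \tag{2}$$
where leaf $\ell$ has $N_\ell$ observations and risk $R_\ell$. So it is enough to study one leaf.

Two quantities govern the results:
$$b=(J/N)^{1/(2r)},\qquad s=Jb .$$
The following heuristic explains them, and it is not used in the proofs. A flat prior on many nonnegative increments with a given local sum makes them look like independent exponential variables. So $(D\mu)_j$ has variance about $f_0^{(r)}(t)^2/K$, which corresponds to the penalty $KJ\int\{(f^{(r)}-f_0^{(r)})/f_0^{(r)}\}^2$. A smoothing spline with this penalty has bandwidth of order $b$, and $s$ is the number of coefficients within one bandwidth.

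## 3 Gaussian Approximation of Shape-Constrained Normal Distributions

In this section $H$ is any quadratic function on $\mathbb R^P$ with Hessian $A\succ0$, and $D$ is any $P'\times P$ matrix of rank $P'$. Let $\Pi$ have density proportional to $e^{-H(\theta)}\mathbb I\{D\theta\ge0\}$.

Choose a reference point $\tilde\theta$ with $D\tilde\theta>0$ and a multiplier $\lambda\in(0,\infty)^{P'}$. Put
$$\tilde D=\operatorname{diag}(D\tilde\theta)^{-1}D,\qquad \Sigma=(A+\tilde D^\top\tilde D)^{-1},\qquad M=(\tilde DA^{-1}\tilde D^\top)^{-1}.$$
Define the leverages $c_j(\beta)=[\beta M(I+\beta M)^{-1}]_{jj}$ and $c_j=c_j(1)$. With $a_j=\lambda_j(D\tilde\theta)_j$, set
$$\mathcal E=\sum_jc_j\int_0^1c_j(\beta)\frac{d\beta}\beta=\sum_jc_j[\log(I+M)]_{jj},$$
$$\Delta=\tfrac12\|\nabla H(\tilde\theta)-D^\top\lambda\|_{A^{-1}}^2+\sum_j(a_j-1-\log a_j).$$
The gap $\Delta$ vanishes when $\tilde\theta$ minimizes $H-\sum_j\log(D\theta)_j$ and $\lambda_j=1/(D\tilde\theta)_j$.

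**Theorem 3.1.** *There is a distribution $\Pi^*$ with mean $\tilde\theta$ and covariance $\Sigma^*\preceq\Sigma$ such that:*

(i) $\mathcal W_A^2(\Pi,\Pi^*)\le4(\mathcal E+\Delta)$.

(ii) $\operatorname{tr}\{A(\Sigma-\Sigma^*)\}\le\mathcal E$.

(iii) *For $v\ne0$ and $\sigma_v^2=v^\top\Sigma v$, the law of $v^\top(\theta-\tilde\theta)/\sigma_v$ under $\Pi^*$ is within $\mathcal W_1$-distance*
$$\sigma_v^{-2}\big\{v^\top(\Sigma-\Sigma^*)v+\|\tilde D\Sigma v\|_4^2\big\}$$
*of $\mathcal N(0,1)$.*

*Moreover, if $\Delta=0$, then*
$$\Big|\log\int_{D\theta\ge0}e^{-H}d\theta-\log\Big\{e^{-H(\tilde\theta)}|2\pi\Sigma|^{1/2}\Big(\frac e{\sqrt{2\pi}}\Big)^{P'}\Big\}\Big|\le\mathcal E. \tag{3}$$

The proof is in Section S.1.

**Remark 3.2.** The effective dimension is about $\sum_jc_j$, and $\mathcal E$ is of smaller order when the diagonal of $\log(I+M)$ is small. No upper bound on the dimension is needed, and the individual variables $(D\theta)_j$ may be far from normal. Formula (3) approximates the cone probabilities in the S-FBART acceptance ratio, with a computable error bound.

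## 4 Posterior Concentration Results

We return to the leaf posterior (1).

**Condition 4.1.** The numbers $K\ge1$, $q\ge r+1$ and $\kappa>0$ are fixed, $J\to\infty$, and $J=o(m)$. The curve $f_0$ may change with $N$, and it lies in
$$\mathcal C_r(\kappa)=\{f:\ f^{(r)}\ge\kappa,\ \|f\|_{C^{r+1/2}}\le1/\kappa\}.$$

This is the strict shape assumption of Cao et al. (2025), with smoothness $r+1/2$. The class is convex, so it contains the leaf averages whenever it contains the true curves. Let $e_J^2=\min_{D\mu\ge0}d^2(f_\mu,f_0)$ be the approximation error.

**Theorem 4.2.** *Under Condition 4.1,*
$$R\asymp e_J^2+\frac1N\Big(\frac J{1+s}+s\Big).$$
*Moreover, $d^2(f,f_0)/R\to1$ in probability under the joint law of the data and a posterior draw.*

The proof is in Section S.5. The theorem gives three ranges.

| Range of $J$ | Order of $R$ | As $J$ grows |
|---|---|---|
| $J\lesssim N^{1/(2r+1)}$ | $e_J^2+J/N$ | usual bias–variance curve |
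| $N^{1/(2r+1)}\lesssim J\lesssim N^{1/(r+1)}$ | $N^{-1}(N/J)^{1/(2r)}$ | falls |
| $J\gtrsim N^{1/(r+1)}$ | $(J/N)^{1+1/(2r)}$ | rises |

The peak has height $N^{-2r/(2r+1)}$, the least squares rate. The second minimum is $N^{-(2r+1)/(2r+2)}$, the minimax rate for smoothness $r+1/2$ (Stone, 1982), with no logarithmic loss. That rate is also attained at $J\asymp N^{1/(2r+2)}$, since $e_J^2\lesssim J^{-(2r+1)}$. Two widely separated choices of $J$ are thus minimax optimal, while the peak between them is not. The bounds are uniform in $f_0$, so they can be summed in (2) over any number of leaves.

To describe the second descent exactly, define
$$b(t)=\Big\{\frac{KJ}{Nf_0^{(r)}(t)^2}\Big\}^{1/(2r)},\qquad \sigma^2(t)=\frac{\vartheta_r}{Nb(t)},\qquad \vartheta_r=\frac1{2r\sin(\pi/2r)} .$$
Let $\hat f$ be the posterior mean. Let $I(t)$ be the equal-tailed credible interval for $f(t)$ at level $\Pr(|Z|\le z)$, where $Z$ is standard normal and $z>0$ is fixed.

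**Theorem 4.3.** *Suppose that Condition 4.1 holds and $N^{1/(2r+1)}\ll J\ll N^{1/(r+1)}$. Then:*

(i) $R\sim\big(2-\frac1{2r}\big)\int_0^1\sigma^2(t)\,dt$.

(ii) *If $\Pi_t$ is the posterior law of $\{f(t)-\hat f(t)\}/\sigma(t)$, then $\int_0^1\mathbb E_0\mathcal W_1(\Pi_t,\mathcal N(0,1))\,dt\to0$.*

(iii) *If $P_t$ is the sampling law of $\{\hat f(t)-f_0(t)\}/\sigma(t)$, then $\int_0^1\mathcal W_1\big(P_t,\mathcal N(0,1-\frac1{2r})\big)\,dt\to0$.*

(iv) *The coverage satisfies*
$$\int_0^1\Big|\mathbb P_0\{f_0(t)\in I(t)\}-\Pr\Big(|Z|\le z\sqrt{\tfrac{2r}{2r-1}}\Big)\Big|\,dt\to0 .$$

The proof is in Section S.4. For increasing curves, part (i) reads
$$R\sim\frac34\cdot\frac{f_0(1)-f_0(0)}{\sqrt{KJN}},$$
which decreases in both $J$ and $K$. At the 95% level, the limiting coverage is $0.994$ for $r=1$ and $0.976$ for $r=2$. The FBART posterior has standard deviation of order $(J/N)^{1/2}$ at each $t$, so the S-FBART intervals are shorter by the factor $s^{-1/2}\to0$.

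The constants $\vartheta_r$ and $1-1/(2r)$ are those of the equivalent kernel of a smoothing spline (Silverman, 1984). Conservative coverage of this kind is known for undersmoothed Gaussian priors (Yang et al., 2017). Here both arise from the constraint alone.

Finally, we let the trees be random. We use the tree prior from Section 4 of Cao et al. (2025). A node of depth $k$ splits with probability of order $\gamma^{J\log N_n+k}$, where $\gamma\in(0,1/2)$, and splitting variables and observed splitting values are chosen uniformly.

**Theorem 4.4.** *Let $\Xi_0=\sum_{\ell=1}^Lf_\ell\mathbb I_{D^\ell}$ for a fixed tree partition and fixed distinct curves $f_\ell\in\mathcal C_r(\kappa)$, with of order $n$ design points in each cell. Suppose that $K=1$ or $L=1$, that $q\ge r+1$, that $J\gtrsim N_n^{1/(2r+1)}$, and that $J\log N_n=o(m)$. Then the posterior probability that every tree induces the true partition of the design points tends to one in $\mathbb P_0$-probability.*

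The proof is in Section S.6. In this setting the full S-FBART posterior therefore contracts at exactly the rate in Theorem 4.2. Along the second descent, its intervals at the design points have the coverage in Theorem 4.3(iv), with each cell treated as a leaf.

## 5 Discussion

Conditioning on a shape does more than exclude curves. It also favors curves that can satisfy the constraints in many ways, and this preference acts as a roughness penalty that grows with $J$ and $K$. This offers an explanation for the narrow intervals reported for S-FBART. It also shows that $J$ has a different role in the two methods: it sets the resolution of FBART, but beyond the peak it sets the amount of smoothing in S-FBART.

The results have limits. They are asymptotic, require a strict shape, and do not cover forests whose trees have different partitions. The Bernstein–von Mises theorem is integrated over $t$ and is proved only along the second descent. Our lower bound for the final ascent comes from a boundary layer of width $b$. For $C^{2r}$ curves we expect the interior risk to keep falling until $J\asymp N^{(2r+1)/(4r+1)}$, but we have not proved this.

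## Supplementary Materials

We use the following published results.

- **Talagrand's inequality** (Talagrand, 1996; Bobkov and Ledoux, 2000). If $\Pi$ has density $e^{-V}$, with $V-\|\cdot\|_A^2/2$ convex and possibly infinite, then $\mathcal W_A^2(\nu,\Pi)\le2\,\mathrm{KL}(\nu\|\Pi)$ for every $\nu$. Under such a $\Pi$, functions that are 1-Lipschitz for $\|\cdot\|_A$ have variance at most one (Brascamp and Lieb, 1976).
- **Ball's inequality** (Ball, 1989). If unit vectors $u_i$ and weights $c_i>0$ satisfy $\sum_ic_iu_iu_i^\top=I$, then $\int\prod_iF_i(u_i^\top x)^{c_i}dx\le\prod_i(\int F_i)^{c_i}$ for all measurable $F_i\ge0$.
- **Šidák's inequality** (Šidák, 1967). A centered Gaussian vector $u$ satisfies $\Pr(|u_j|\le x_j\ \forall j)\ge\prod_j\Pr(|u_j|\le x_j)$.
- **Stein's bound** (Chen et al., 2011, Chapter 2). If $E[U\varphi(U)]=E[V\varphi'(U)]$ for all $C^1$ functions $\varphi$ with bounded derivative, then the law of $U$ is within $\mathcal W_1$-distance $E|V-1|$ of $\mathcal N(0,1)$.

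### S.1 Proof of Theorem 3.1

A linear change of variables makes $A=I$. Put
$$W=\theta-\tilde\theta,\qquad \eta=\tilde DW,\qquad \tau=\mathbf 1+\eta,\qquad T=\operatorname{diag}(\tau).$$
The constraint becomes $\tau\ge0$. Let $B=\tilde D^\top M$, with columns $B_j$. Then $B^\top B=M$, and $W=B\eta+W_\perp$ with $W_\perp\in\ker\tilde D$.

Split $\xi=\nabla H(\tilde\theta)-D^\top\lambda$ as $\xi_\parallel+\xi_\perp$, with $\xi_\perp\in\ker\tilde D$ and $\xi_\parallel$ orthogonal to it. We have
$$H(\theta)-H(\tilde\theta)=\tfrac12\|W\|^2+\xi^\top W+a^\top\eta .$$
So under $\Pi$ the vector $W_\perp$ is normal with mean $-\xi_\perp$ and identity covariance. It is independent of $\tau$, whose density on the orthant is
$$p(\tau)=\mathcal Z^{-1}\exp\{-\mathbf 1^\top\tau-(a-\mathbf 1)^\top\eta-\tfrac12\|B\eta\|^2-\xi^\top B\eta\}.$$
Under $\Pi^*$, let $W_\perp$ be standard normal and independent of $\tau$, and give $\tau$ the density
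$$p^*(\tau)=\mathcal Z_*^{-1}\exp\{-\mathbf 1^\top\tau-\tfrac12\|B\eta\|^2+\Lambda(\tau)\},\qquad \Lambda(\tau)=\log|I+BTB^\top| .$$
The function $\Lambda$ is concave. Write $\Lambda_0=\Lambda(\mathbf 1)=\log|I+M|$.

*Step 1: an exact Stein kernel.* Let $S=(T^{-1}+M)^{-1}$. Then $\partial_jS_{ji}=S_{jj}S_{ji}/\tau_j^2$. Since $\Lambda=\sum_j\log\tau_j-\log|S|$, we have $\partial_j\Lambda=1/\tau_j-S_{jj}/\tau_j^2$. Hence
$$\partial_j\log p^*=-(S^{-1}\eta)_j-S_{jj}/\tau_j^2,\qquad\text{and so}\qquad \sum_j\partial_j(S_{ji}\,p^*)=-\eta_i\,p^* .$$
The matrix $S=T(I+MT)^{-1}$ is smooth and bounded on the closed orthant, and its $j$th row vanishes on the face $\tau_j=0$. Integration by parts therefore has no boundary terms, and it gives $E^*[\eta\,\varphi]=E^*[S\nabla\varphi]$. This is an instance of the construction of Fathi (2019), for the convex potential $\sum_j(\tau_j\log\tau_j-\tau_j)+\eta^\top M\eta/2$.

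Let $\Sigma_\tau=I_\perp+BSB^\top$, where $I_\perp$ projects onto $\ker\tilde D$. Then
$$E^*[W\varphi(W)]=E^*[\Sigma_\tau\nabla\varphi(W)].$$
In particular, $E^*W=0$ and $\Sigma^*=E^*\Sigma_\tau$. Note also that $\Sigma_{\mathbf 1}=\Sigma$.

*Step 2: the kernel is nearly constant.* Put $\Gamma=I+BB^\top$ and $\tilde B_j=\Gamma^{-1/2}B_j$, so that $\|\tilde B_j\|^2=c_j$. Let $X=\sum_j\eta_j\tilde B_j\tilde B_j^\top$. Then $I+BTB^\top=\Gamma^{1/2}(I+X)\Gamma^{1/2}$, which implies $I+X\succeq\Gamma^{-1}$.

By Woodbury's identity, $BSB^\top=I-(I+BTB^\top)^{-1}$. Therefore
$$\Sigma_\tau-\Sigma=\Gamma^{-1/2}X\Gamma^{-1/2}-U,\qquad U=\Gamma^{-1/2}X^2(I+X)^{-1}\Gamma^{-1/2}\succeq0 .$$
Taking expectations gives $\Sigma-\Sigma^*=E^*U\succeq0$. It follows that
$$\operatorname{Cov}^*(\eta)\preceq\tilde D\Sigma\tilde D^\top\preceq I. \tag{S1}$$
The inequality $\Gamma^{-1}\preceq I+X$ gives $\operatorname{tr}U\le\operatorname{tr}X^2$. Applying (S1) to each entry of $X$, we obtain
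$$\operatorname{tr}(\Sigma-\Sigma^*)\le E^*\operatorname{tr}X^2\le\sum_jc_j^2\le\mathcal E. \tag{S2}$$
The last step uses $x/(1+x)\le\log(1+x)$. This proves (ii).

Since $B^\top\Gamma^{-1}=\tilde D\Sigma$, we also have
$$v^\top(\Sigma_\tau-\Sigma)v=\sum_j\eta_j(\tilde D\Sigma v)_j^2-v^\top Uv .$$
By (S1), the sum has mean absolute value at most $\|\tilde D\Sigma v\|_4^2$. Stein's bound now gives (iii).

*Step 3: a lower bound on $\mathcal Z_*$.* Replace $B$ by $\sqrt\beta B$, and mark the resulting objects with $\beta$. Then $\mathcal Z_*(0)=1$. By Step 1,
$$\frac d{d\beta}\log\mathcal Z_*(\beta)=-\tfrac12E^*_\beta[\eta^\top M\eta]+E^*_\beta\operatorname{tr}(MS_\beta)=\tfrac12E^*_\beta\operatorname{tr}(MS_\beta).$$
By (S2), $\beta E^*_\beta\operatorname{tr}(MS_\beta)\ge\sum_j\{c_j(\beta)-c_j(\beta)^2\}$. Integrating over $[0,1]$ and using $c_j(\beta)\le c_j$ yields
$$\log\mathcal Z_*\ge\tfrac12\Lambda_0-\tfrac12\mathcal E. \tag{S3}$$

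*Step 4: an upper bound on $\mathcal Z$.* Let $E_a$ denote expectation when the $\tau_j$ are independent exponential variables with rates $a_j$. Then
$$\log\mathcal Z=\tfrac12\|\xi_\parallel\|^2+\sum_j(a_j-1-\log a_j)+\log E_a\,e^{-\|B\eta+\xi_\parallel\|^2/2}.$$
Write the Gaussian factor as a Fourier integral and take absolute values of the characteristic functions. The last expectation is then at most
$$(2\pi)^{-P/2}\int e^{-\|\zeta\|^2/2}\prod_j\{1+(B_j^\top\zeta)^2/a_j^2\}^{-1/2}d\zeta .$$
Substitute $\zeta=\Gamma^{-1/2}x$, which has Jacobian $e^{-\Lambda_0/2}$. Apply Ball's inequality to the decomposition $I=\Gamma^{-1}+\sum_j\tilde B_j\tilde B_j^\top$. Use the function $e^{-x^2/2}$ along the eigenvectors of $\Gamma^{-1}$, and the function $(1+c_jx^2/a_j^2)^{-1/(2c_j)}$ along $\tilde B_j/\|\tilde B_j\|$. The weights sum to $P$.

For $0<c<1$, let $V$ be a gamma variable with shape $1/(2c)$ and mean one. Then $(1+cx^2)^{-1/(2c)}=Ee^{-Vx^2/2}$, and so
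$$\int(1+cx^2)^{-1/(2c)}dx=\sqrt{2\pi}\,EV^{-1/2}=\frac{\sqrt{2\pi}\,EV^{1/2}}{1-c}\le\frac{\sqrt{2\pi}}{1-c}.$$
Jensen's inequality gives $-\log(1-c_j)=-\log[(I+M)^{-1}]_{jj}\le[\log(I+M)]_{jj}$. Altogether,
$$\log\mathcal Z\le\tfrac12\|\xi_\parallel\|^2+\sum_j(a_j-1-\log a_j)+\sum_jc_j\log a_j-\tfrac12\Lambda_0+\mathcal E. \tag{S4}$$

*Step 5: conclusion.* Since $E^*\eta=0$,
$$\mathrm{KL}(\Pi^*\|\Pi)=\tfrac12\|\xi_\perp\|^2+E^*\Lambda+\log\mathcal Z-\log\mathcal Z_* .$$
Concavity gives $E^*\Lambda\le\Lambda_0$. Maximizing over $a$ shows that $c\log a\le a-1-\log a+c^2/2$. With (S3) and (S4), we obtain $\mathrm{KL}(\Pi^*\|\Pi)\le2(\Delta+\mathcal E)$. Talagrand's inequality gives (i).

If $\Delta=0$, then (S3), (S4) and $\mathrm{KL}\ge0$ give $-\mathcal E/2\le\log\mathcal Z+\Lambda_0/2\le\mathcal E$. In the present coordinates,
$$\int_{D\theta\ge0}e^{-H}d\theta=e^{-H(\tilde\theta)+P'}(2\pi)^{(P-P')/2}|M|^{1/2}\mathcal Z,\qquad |\Sigma|=\frac{|M|}{|I+M|}.$$
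This proves (3). ∎

### S.2 Spline estimates

Assume Condition 4.1. Then $b\to0$, and
$$Nb^{2r}=J,\qquad J/s=1/b,\qquad s^{2r}=J^{2r+1}/N .$$
Let $h=1/(J-q+1)$ be the knot spacing, and put $j_*=\min(j,J-r+1-j)$. We use the following standard facts (de Boor, 1978).

**(a)** We have $\|f_\mu\|_2^2\asymp\|\mu\|^2/J$ and $\|f_\mu'\|_2\lesssim J\|f_\mu\|_2$. The Riemann sum of $f_\mu^2$ on the grid therefore has relative error $O(J/m)$. Thus $\|\mu\|_G^2=\{1+o(1)\}N\|f_\mu\|_2^2$ uniformly in $\mu$, and $G\asymp(N/J)I$.

**(b)** With $\nabla$ the first-difference matrix, $D=R_1\nabla$ for $r=1$ and $D=R_2\nabla R_1\nabla$ for $r=2$. The $R_i$ are diagonal, with entries of order $J$ that equal $1/h$ away from the ends.

**(c)** The $\psi_j$ are nonnegative and sum to one, and $\psi_j$ is supported on $[(j+r-q)h,jh]\cap[0,1]$. Also $h/q\le\int\psi_j\le h$, with $\int\psi_j=h$ when $j_*\ge q$. By Jensen's inequality, $\|f_\mu^{(r)}\|_2^2\le h\|D\mu\|^2$.

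**(d)** A local quasi-interpolant gives $\mu^0$ such that $f^0=f_{\mu^0}$ and $\delta^0=D\mu^0$ satisfy
$$\|f^0-f_0\|_\infty\lesssim h^{r+1/2},\qquad |\delta^0_j-f_0^{(r)}(t)|\lesssim h^{1/2}\quad\text{for }t\in\operatorname{supp}\psi_j .$$
To see this, compare $f_0$ with its local Taylor polynomial of degree $r$, which the quasi-interpolant reproduces. Hence $\delta_j^0\asymp1$, $\|\mu^0\|^2\lesssim J$, and $Nd^2(f^0,f_0)\lesssim s^{-2r}$.

**Lemma S.1.** *In the notation of Section 3, suppose that $A\preceq C(N/J)I$. Suppose also that $\tilde D$ is block diagonal, and that each block is the spline matrix $D$ with its rows multiplied by factors of order one. Then row $j$ of any block satisfies*
$$c_j(\beta)\lesssim\beta^{1/(2r)}/s,\qquad c_j\lesssim j_*^{2r-1}/s^{2r}.$$

*Proof.* For $\lambda\in\mathbb R^{J-r}$, put $Q=J^{-r}\|D^\top\lambda\|$. We claim that
$$\lambda_j^2\lesssim\|\lambda\|^{2-1/r}Q^{1/r},\qquad \lambda_j^2\lesssim j_*^{2r-1}Q^2. \tag{S5}$$
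Up to sign, $\nabla^\top x$ lists the differences of $x$ after padding it with a zero at each end. Telescoping gives $x_j^2\le2\|x\|\|\nabla^\top x\|$. It also shows that $x_j^2/\|\nabla^\top x\|^2$ is at most the distance from $j$ to either padded end. For $r=1$, take $x=R_1\lambda/J$.

For $r=2$, take $x=R_2\lambda/J$ and $x'=R_1\nabla^\top x/J$, so that $Q=\|\nabla^\top x'\|$. Then
$$\|\nabla^\top x\|^2\asymp(\nabla^\top x)^\top x'=x^\top\nabla x'\le\|x\|Q,$$
which gives the first bound. Summing $|x_i'|\le\sqrt i\,Q$ from the left, or the corresponding bound from the right, gives the second.

Now
$$c_j(\beta)=\sup_\lambda\frac{\lambda_j^2}{\|\lambda\|^2+\beta^{-1}\|\tilde D^\top\lambda\|^2_{A^{-1}}}.$$
Keep only the relevant block and absorb the row factors into $\lambda$. The denominator is then at least a constant multiple of $\|\lambda\|^2+s^{2r}Q^2/\beta$. The result follows from (S5) and the weighted arithmetic–geometric mean inequality. ∎

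Put $\bar A=G+I$. For a positive vector $\delta$, define
$$\Sigma_\delta=\{\bar A+KD^\top\operatorname{diag}(\delta)^{-2}D\}^{-1}.$$

**Lemma S.2.** *Suppose that $s\to\infty$ and $\max_j|\delta_j/\delta_j^0-1|\to0$. Let $g_t=\Sigma_\delta\phi(t)$. Then $\phi(t)^\top g_t\lesssim1/(Nb)$ uniformly on $[0,1]$. For each $t\in(0,1)$,*
$$\phi(t)^\top g_t\sim\sigma^2(t),\qquad \|g_t\|_G^2\sim\big(1-\tfrac1{2r}\big)\sigma^2(t),\qquad \|Dg_t\|_\infty=o(\sigma(t)).$$

*Proof.* Let $\mathcal B(\mu)=\mu^\top\Sigma_\delta^{-1}\mu$. The vector $g_t$ maximizes $2f_\mu(t)-\mathcal B(\mu)$, and the maximum is $\phi(t)^\top g_t=\mathcal B(g_t)$. By (a), (c) and Sobolev's inequality on an interval of length $b$,
$$f_\mu(t)^2\lesssim b^{-1}\{\|f_\mu\|_2^2+b^{2r}\|f_\mu^{(r)}\|_2^2\}\lesssim\mathcal B(\mu)/(Nb).$$
This gives the uniform bound.

On the Sobolev space $H^r(\mathbb R)$, put $\mathcal B_\infty(V)=\int\{V^2+(V^{(r)})^2\}$. The maximizer $V_*$ of $2V(0)-\mathcal B_\infty(V)$ has Fourier transform $1/(1+\omega^{2r})$. The maximum is $\vartheta_r$, and $\int V_*^2=(1-\frac1{2r})\vartheta_r$.

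Fix $t\in(0,1)$, and associate with $\mu$ the rescaled function $V_\mu(x)=Nb(t)f_\mu(t+b(t)x)$. The functions $V_{g_t}$ are bounded in $H^r$ on compact sets. Along subsequences they converge weakly and locally uniformly to some $V$. By (a), (d) and the local form of the last bound in (c),
$$\mathcal B_\infty(V)\le\liminf Nb(t)\mathcal B(g_t).$$
Hence $\limsup Nb(t)\phi(t)^\top g_t\le\vartheta_r$.

Conversely, given $\varepsilon>0$, choose $V_\varepsilon\in C_c^\infty$ with $\mathcal B_\infty(V_\varepsilon-V_*)\le\varepsilon$. Define
$$\mu_\varepsilon(i)=\{Nb(t)\}^{-1}V_\varepsilon\big((ih-t)/b(t)\big).$$
Since $h/b\to0$, fact (b) and Riemann sums give $V_{\mu_\varepsilon}\to V_\varepsilon$ uniformly and $Nb(t)\mathcal B(\mu_\varepsilon)\to\mathcal B_\infty(V_\varepsilon)$. Thus $Nb(t)\{2f_{\mu_\varepsilon}(t)-\mathcal B(\mu_\varepsilon)\}$ has limit at least $\vartheta_r-\varepsilon$.

This proves the first limit. It also shows that $\limsup Nb(t)\mathcal B(g_t-\mu_\varepsilon)\le\varepsilon$. Finally,
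$$Nb(t)\|\mu_\varepsilon\|_G^2\to\int V_\varepsilon^2,\qquad \|D\mu_\varepsilon\|_\infty^2\lesssim1/(Nbs).$$
The form $\mathcal B$ dominates both $\|\cdot\|_G^2$ and a multiple of $\|D\cdot\|_\infty^2$. Letting $\varepsilon\to0$ proves the other two limits. ∎

### S.3 A reference point for the leaf posterior

We apply Theorem 3.1 to (1), whose constraint matrix consists of $K$ copies of $D$. The Hessian is $A=\mathbf 1\mathbf 1^\top\otimes G+KI$. It satisfies $A\preceq C(N/J)I$ and $\|\theta\|_A\ge\|\mu\|_G$.

Write $[v]=(v,\dots,v)$ for $K$ copies of a vector. We use reference points $\tilde\theta=[\tilde\mu/K]$. With $\tilde\delta=D\tilde\mu$, direct multiplication gives
$$\|[v]\|_{A^{-1}}=\|v\|_{\bar A^{-1}},\qquad \Sigma[v]=[\Sigma_{\tilde\delta}v/K],\qquad \tilde D\Sigma[v]=[\operatorname{diag}(\tilde\delta)^{-1}D\Sigma_{\tilde\delta}v]. \tag{S6}$$
Put $\Sigma_0=\Sigma_{\delta^0}$ and $w=\Sigma_0\Phi^\top\epsilon$.

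**Lemma S.3.** *Suppose that $s\to\infty$. There are data-dependent choices of $\tilde\mu=\mu^0+w'$ and of the multiplier such that $\max_j|\tilde\delta_j/\delta_j^0-1|\lesssim s^{-1/3}$, $\mathcal E\lesssim1/(bs)$, and*
$$\mathbb E_0\Delta+\mathbb E_0\|w-w'\|_G^2\lesssim s+s^{-1/3}/b .$$

*Proof.* *Step 1: a deterministic multiplier.* Extend $1/f_0^{(r)}$ by constants outside $[0,1]$, and convolve it with a smooth probability kernel of width $b$. The result $\rho_b$ satisfies
$$\rho_b\asymp1,\qquad |\rho_b-1/f_0^{(r)}|\lesssim b^{1/2},\qquad |\rho_b^{(i)}|\lesssim b^{1/2-i}\quad(1\le i\le r).$$
Let $\chi(x)=1-(1-x^r)_+^{r+1}$, and put
$$\rho(t)=\rho_b(t)\,\chi(t/b)\,\chi((1-t)/b),\qquad \omega_j=\delta_j^0\,h^{-1}\int\rho\,\psi_j .$$
By (c) and (d), $\omega_j\asymp\min(1,j_*/s)^r$ for all $j$, and $|\omega_j-1|\lesssim b^{1/2}$ when $j_*>2s$.

The derivatives of $\rho$ of order below $r$ vanish at $0$ and $1$, and $\|\rho^{(r)}\|_2^2\lesssim b^{1-2r}$. With $D_0=\operatorname{diag}(\delta^0)^{-1}D$, integration by parts gives
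$$|\omega^\top D_0\mu|=h^{-1}\Big|\int\rho^{(r)}f_\mu\Big|\lesssim Jb^{1/2-r}N^{-1/2}\|\mu\|_G=\sqrt s\,\|\mu\|_G .$$
Therefore $\|D_0^\top\omega\|_{\bar A^{-1}}^2\lesssim s$.

*Step 2: trimming the noise.* Let $u=D_0w$, and put $M_0=(KD_0\bar A^{-1}D_0^\top)^{-1}$. Since $G\preceq\bar A$,
$$K\operatorname{Cov}(u)\preceq M_0(I+M_0)^{-2}\preceq M_0(I+M_0)^{-1}.$$
Lemma S.1, applied with one block, gives $\omega_j^2/\operatorname{Var}(u_j)\gtrsim\min(j_*,s)$.

Let $\mathcal K$ be the closed convex set of noise vectors for which $|u_j|\le\omega_js^{-1/3}$ for all $j$. We have $-\log\Pr(|Z|\le x)\lesssim\min(x^{-1},x^{-8})$. Šidák's inequality therefore gives
$$-\log\mathbb P_0(\mathcal K)\lesssim\sum_{j\le s}s^{1/3}j^{-1/2}+Js^{-4/3}\lesssim s+s^{-1/3}/b .$$
Let $\epsilon'$ be the Euclidean projection of $\epsilon$ onto $\mathcal K$. Talagrand's inequality, applied to the standard normal law and its conditional law on $\mathcal K$, gives
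$$\mathbb E_0\|\epsilon-\epsilon'\|^2\le-2\log\mathbb P_0(\mathcal K).$$
Set $w'=\Sigma_0\Phi^\top\epsilon'$ and $u'=D_0w'$. Then $\|w-w'\|_G\le\|\epsilon-\epsilon'\|$ and $\tilde\delta_j=\delta_j^0(1+u_j')$, with $|u'_j|\le\omega_js^{-1/3}$. Lemma S.1 now gives $\mathcal E\lesssim J/s^2=1/(bs)$.

*Step 3: the gap.* In each block take $\lambda_j=K(\omega_j-u_j')/\delta_j^0$, which is positive. Then $a_j=(\omega_j-u_j')(1+u_j')\asymp\omega_j$.

The indices with $j_*\le2s$ contribute at most a constant multiple of $\sum_{j\le2s}\{1+\log(2s/j)\}\lesssim s$ to $\Delta$. For the other indices,
$$a_j-1=(\omega_j-1)(1+u'_j)-u_j'^2 .$$
They contribute at most a constant multiple of $J(b+s^{-4/3})=s+s^{-1/3}/b$.

The definition of $w'$ gives $\bar Aw'-\Phi^\top\epsilon'=-KD_0^\top u'$. Each block of the residual $\nabla H(\tilde\theta)-[D^\top\lambda]$ therefore equals
$$\mu^0+\Phi^\top(f^0-f_0)(\mathbf t)+\Phi^\top(\epsilon'-\epsilon)-KD_0^\top\omega .$$
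Up to constants, the squared $\bar A^{-1}$-norms of these four terms are bounded by $J^2/N\le s$, by $1$, by $\|\epsilon-\epsilon'\|^2$, and by $s$. The first identity in (S6) completes the proof. ∎

We record a consequence. Let $\Pi^*$ correspond to this reference point, and put
$$R^*=\mathbb E_0E^*\|\mu-\mu^0\|_G^2=\mathbb E_0\|w'\|_G^2+\mathbb E_0\operatorname{tr}\{G\operatorname{Cov}^*(\mu)\}.$$
Theorem 3.1(i), Lemma S.3 and (d) give
$$|\sqrt{NR}-\sqrt{R^*}|^2\lesssim s+s^{-1/3}/b. \tag{S7}$$
By Theorem 3.1(ii) and (S6),
$$\operatorname{tr}\{G\operatorname{Cov}^*(\mu)\}=\operatorname{tr}(G\Sigma_{\tilde\delta})+O(\mathcal E),$$
and $\operatorname{tr}(G\Sigma_{\tilde\delta})\sim\operatorname{tr}(G\Sigma_0)$ uniformly in the data. By (a), Lemma S.2 with $\delta=\delta^0$, and dominated convergence,
$$\operatorname{tr}(G\Sigma_0)\sim N\int_0^1\sigma^2(t)\,dt\asymp\frac1b,\qquad \mathbb E_0\|w\|_G^2\sim\Big(1-\frac1{2r}\Big)N\int_0^1\sigma^2(t)\,dt. \tag{S8}$$
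For the second relation, note that $f_w(t)$ is centered normal with variance $\|g_t\|_G^2$.

### S.4 Proof of Theorem 4.3

The range of $J$ is equivalent to $s\to\infty$ and $s=o(1/b)$. All the error terms in Lemma S.3 are therefore $o(1/b)$. Part (i) follows from (S7) and (S8).

Put $v_t=[\phi(t)]$, so that $f(t)=v_t^\top\theta$. By (a), $\int_0^1v_tv_t^\top dt\preceq2A/N$ for large $N$. Theorem 3.1(ii) gives
$$\int_0^1v_t^\top(\Sigma-\Sigma^*)v_t\,dt\le2\mathcal E/N=o(1/(Nb)).$$
Lemma S.2 holds for every admissible sequence of weights, so it holds uniformly over the possible values of $\tilde\delta$. With (S6), it gives for each $t\in(0,1)$
$$v_t^\top\Sigma v_t\sim\sigma^2(t),\qquad \|\tilde D\Sigma v_t\|_4^2\le\|\tilde D\Sigma v_t\|_\infty(v_t^\top\Sigma v_t)^{1/2}=o(\sigma^2(t)).$$
Both quantities are $O(1/(Nb))$ uniformly in $t$. By Theorem 3.1(iii), the $\Pi^*$-law of $\{f(t)-f_{\tilde\mu}(t)\}/\sigma(t)$ converges to $\mathcal N(0,1)$ in $\mathcal W_1$, in probability and in mean over $t$. These distances are uniformly bounded, because the laws have bounded second moments.

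Theorem 3.1(i) couples $f\sim\Pi$ with $f^*\sim\Pi^*$ so that the expectation of $\|f-f^*\|_2^2$ is $o(1/(Nb))$. So the same convergence holds under $\Pi$, and
$$\mathbb E_0\|\hat f-f_{\tilde\mu}\|_2^2=o(1/(Nb)).$$
This proves (ii).

Lemma S.3 and (d) then give $\mathbb E_0\|\hat f-f_0-f_w\|_2^2=o(1/(Nb))$. The variance of $f_w(t)$ is given by Lemma S.2, which proves (iii).

Every subsequence has a further subsequence along which the integrands in (ii) and (iii) tend to zero for almost every $t$. For such $t$, the endpoints of $I(t)$ are $\hat f(t)\pm z\sigma(t)\{1+o_{\mathbb P_0}(1)\}$. The coverage then converges to the stated value by (iii). Bounded convergence proves (iv). ∎

### S.5 Proof of Theorem 4.2

*Step 1: upper bounds.* Let $\mu^\circ$ attain $e_J^2$. Since it is a projection onto a cone, $\|\mu^\circ\|^2\lesssim J$. For every $\mu$ in the cone,
$$(\mu-\mu^\circ)^\top\Phi^\top(f_{\mu^\circ}-f_0)(\mathbf t)\ge0,\qquad \|\mu-\mu^\circ\|_G^2\le Nd^2(f_\mu,f_0).$$
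The vector field $\theta-[\mu^\circ/K]$ has nonnegative outward flux on the boundary of the cone. The divergence theorem shows that the posterior mean of $(\theta-[\mu^\circ/K])^\top\nabla H$ is at most $KJ$.

Expand this expression, and apply the Cauchy–Schwarz inequality to the noise and prior terms. The noise projected onto the range of $\Phi$ has expected squared norm $J$. We obtain
$$\mathbb E\|\mu-\mu^\circ\|_G^2+K\sum_k\mathbb E\|\mu_k\|^2\le2KJ+J+\|\mu^\circ\|^2\lesssim J. \tag{S9}$$
Thus $R\lesssim e_J^2+J/N$, which is the required upper bound when $s$ is bounded. When $s\to\infty$, Lemma S.3, (S7) and (S8) give $NR\lesssim1/b+s$.

Trivially $R\ge e_J^2$. By passing to subsequences, it remains to prove the lower bound in three cases: $s$ bounded; $s\to\infty$ with $sb\to0$; and $sb$ bounded below. The second case is Theorem 4.3(i).

*Step 2: if $s$ is bounded, then $NR\gtrsim J$.* Suppose instead that $NR=o(J)$ along a subsequence. Write $\nabla_k$ for the gradient in $\mu_k$, so that
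$$\nabla_kH=\Phi^\top(f-f_0)(\mathbf t)-\Phi^\top\epsilon+K\mu_k. \tag{S10}$$
By (a), (b), (d) and (S9),
$$\mathbb E\|\mu-\mu^\circ\|^2=o(Jb^{2r}),\qquad \mathbb E\|D\mu-\delta^0\|^2=o(J),\qquad \mathbb E\|\nabla_kH\|^2\lesssim Jb^{-2r}.$$
Average over coordinates and apply Markov's inequality. We find an index $r\le i<J$, a tree $k$, a constant $C$ and a sequence $\varepsilon_N\to0$ such that the event
$$E=\Big\{|\mu(i)-\mu^\circ(i)|\le\varepsilon_Nb^r,\quad (D\mu_k)_{i-r+1}\ge\frac\kappa{2K},\quad \Big|\frac{\partial H}{\partial\mu_k(i)}\Big|\le Cb^{-r}\Big\}$$
has probability at least $1/(2K)$.

Raise $\mu_k(i)$ by at most $cb^r$, for a small constant $c$. This lowers only the entry $i-r+1$ of $D\mu_k$, and by $O(cs^r)$. So a point of $E$ stays in the cone. Also $H$ changes by $O(1)$, because the diagonal entries of $A$ are $O(b^{-2r})$.

The translates of $E$ by multiples of $3\varepsilon_Nb^r$ in this coordinate are disjoint. About $c/(3\varepsilon_N)$ of them have posterior probability at least a constant multiple of that of $E$. Hence $E$ has probability $O(\varepsilon_N)$, a contradiction.

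*Step 3: if $s\to\infty$, then $NR\gtrsim s$.* This settles the third case, where $1/b\lesssim s$. Suppose instead that $NR=o(s)$ along a subsequence.

For $j\in\mathcal J=\{j:s\le j\le2s\}$, let $v_j$ be the coefficient vector of the spline
$$t\mapsto(-1)^r\int_t^1(x-t)^{r-1}\psi_j(x)\,dx .$$
Then $Dv_j$ is the $j$th unit vector. The spline is supported on $[0,jh]$ and bounded by $h(jh)^{r-1}$. Hence $\|v_j\|_G^2\lesssim1/s$ and $\|v_j\|^2\lesssim b^{2r}/s$.

The vector field $(D\mu_k)_jv_j$, acting on block $k$, has divergence one and is tangent to every face of the cone. So $(D\mu_k)_j\,v_j^\top\nabla_kH$ has posterior mean one. Put $\mathcal S=\sum_{j\in\mathcal J}(D\mu)_j$. Summing over $k$ and $j$ gives
$$K|\mathcal J|\le\mathbb E\Big[\mathcal S\max_{k,\,j\in\mathcal J}|v_j^\top\nabla_kH|\Big]. \tag{S11}$$
By (S9) and (S10), the maximum has root mean square at most a constant multiple of
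$$s^{-1/2}\big\{\sqrt{NR}+\sqrt{\log s}+b^r\sqrt J\big\}=o(1).$$

To bound $\mathcal S$, take a smooth $\varrho\ge0$ that equals one on $[b/2,3b]$, vanishes outside $[b/4,4b]$, and has $|\varrho^{(r)}|\lesssim b^{-r}$. Since $D\mu\ge0$,
$$h\mathcal S\le\int\varrho f^{(r)}=\int\varrho\,(f^0)^{(r)}+(-1)^r\int\varrho^{(r)}(f-f^0)\lesssim b+b^{1/2-r}\|f-f^0\|_2 .$$
Thus $\mathbb E\mathcal S^2\lesssim s^2+sN\,\mathbb E\|f-f^0\|_2^2\lesssim s^2$. The right side of (S11) is therefore $o(s)$, while the left side is of order $s$. This is a contradiction.

*Step 4: concentration.* The variable $F=\sqrt N\,d(f,f_0)$ is 1-Lipschitz for $\|\cdot\|_A$, so its posterior variance is at most one.

Let $\Pi_y$ be the posterior given data $y$, and let $\hat\mu_y$ be the posterior mean of $\mu$. Adding Talagrand's inequality in both directions gives
$$\mathcal W_A^2(\Pi_y,\Pi_{y'})\le(y-y')^\top\Phi(\hat\mu_y-\hat\mu_{y'})\le\|y-y'\|\,\mathcal W_A(\Pi_y,\Pi_{y'}).$$
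So the posterior mean of $F$ is 1-Lipschitz in $y$, and its sampling variance is at most one. The total variance of $F$ is therefore at most two. Since $\mathbb EF^2=NR\to\infty$, we conclude that $F^2/(NR)\to1$ in probability. ∎

### S.6 Proof of Theorem 4.4

Write $N=N_n$. For a forest $\mathbb T$, let $\mathcal Z(\mathbb T)$ be its marginal likelihood divided by the true likelihood. Then $\mathbb E_0\mathcal Z(\mathbb T)=1$.

*Step 1: the prior normalizing constant.* Put $\lambda_j=h^{-1}\int\{t(1-t)\}^r\psi_j(t)\,dt$. Then $\lambda_j\asymp(j_*/J)^r$, and integration by parts gives $\|D^\top\lambda\|^2\lesssim J$. Tilting $\mu\sim\mathcal N(0,I/K)$ by $e^{\lambda^\top D\mu}$ shows that
$$\Pr(D\mu\ge0)\le e^{\|D^\top\lambda\|^2/(2K)}\,|2\pi DD^\top/K|^{-1/2}\prod_j\lambda_j^{-1}\le e^{CJ}J^{-rJ}.$$
The last step uses the Cauchy–Binet formula and the fact that the last $J-r$ columns of $D$ form a triangular matrix with diagonal entries of order $J^r$.

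*Step 2: the true partition.* Some forest $\mathbb T_0$ with $L-1$ splits induces the true partition of the design points. Its prior probability is at least $c\{\gamma^{J\log N}/(np)\}^{L-1}$.

In each leaf, consider the cube of side $cJ^{-r}$ centered at $\mu^0/K$. For small $c$ it lies in the cone, and by Step 1 it has prior probability at least $e^{-CJ}$. On the product of these cubes,
$$Nd_n^2(\Xi,\Xi_0)\lesssim NJ^{-2r}\lesssim J .$$
Apply Jensen's inequality to the prior conditioned on this product. The noise contributes a centered normal term with variance $O(J)$. Hence $\mathcal Z(\mathbb T_0)\ge e^{-CJ}$ with probability tending to one.

*Step 3: larger forests.* The number of forest shapes with $S$ splits is at most $C^S$. So the prior probability of at least $L$ splits is $O(\gamma^{LJ\log N})$. By Markov's inequality, the posterior odds of these forests against $\mathbb T_0$ are
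$$O_{\mathbb P_0}\big(\gamma^{J\log N}(np)^Le^{CJ}\big)=o_{\mathbb P_0}(1).$$
This finishes the case $L=1$.

*Step 4: incorrect small trees.* Let $K=1$. A tree with at most $L$ leaves and the wrong partition puts design points from two true cells into one leaf. The residual $e_{\mathbb T}$ of the true mean vector from this tree's linear model therefore satisfies $\|e_{\mathbb T}\|^2\gtrsim m$.

Let $P_{\mathbb T}$ project onto that model, which has dimension at most $LJ$. Maximizing the likelihood gives
$$\log\mathcal Z(\mathbb T)\le\tfrac12\|P_{\mathbb T}\epsilon\|^2+\frac{(\epsilon^\top e_{\mathbb T})^2}{\|e_{\mathbb T}\|^2}-\tfrac14\|e_{\mathbb T}\|^2 .$$
There are at most $(Cnp)^L$ such trees. By a union bound, the first two terms are $O_{\mathbb P_0}(J+\log n)$ uniformly over them. With probability tending to one, their total posterior odds against $\mathbb T_0$ are at most $\exp(CJ\log N-cm)$, which tends to zero. ∎
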